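\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\fmin}{\mathit{fmin}}
\newcommand{\gmin}{\mathit{gmin}}
\newcommand{\rmin}{\mathit{rmin}}
\newcommand{\prmin}{\mathit{prmin}}

\title{A Short Proof of the S$^*$ Guarantee for Multi-Goal Path Finding,\\ with a Correction to S$^*$-merged}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The S$^*$ framework of Chour, Rathinam and Ravi builds a Steiner tree for Multi-Goal Path Finding (MGPF) by heuristic search. For undirected graphs with non-negative costs and consistent heuristics, we give a short, self-contained proof that this tree costs no more than an optimal MGPF path, which yields a 2-approximation. The proof covers S$^*$-unmerged and the heuristic-free S$^*$-BS as published. It covers S$^*$-HS and S$^*$-MM once two rules are added to their pseudocode. Some change is unavoidable: on an eight-node instance, the published versions of these two algorithms violate the bound on the tree.
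\end{abstract}

\section{Introduction}

An instance of Multi-Goal Path Finding (MGPF) consists of an undirected graph $G=(V,E)$ with non-negative edge costs, an origin $s$, a destination $d$ and a set $\bar T$ of goals. A feasible path runs from $s$ to $d$ and passes through every goal, possibly repeating nodes. We write $\OPT$ for the least cost of such a path and call the nodes of $T=\{s,d\}\cup\bar T$ \emph{terminals}.

The standard way to get within a factor of two is to find a Steiner tree for $T$ of cost at most $\OPT$ and walk around it \citep{kmb,mehlhorn}. The S$^*$ framework \citep{crr} finds the tree by growing heuristic searches from all terminals at once. Its correctness argument has two parts: confirmed paths are least-cost paths, and they enter the tree in the order of \citet{kruskal}. The first part appeals to the correctness of A$^*$ \citep{hnr} and of three bi-directional stopping rules \citep{pohl,nicholson,mm}. The second is combined with the known bound on a minimum spanning tree of the metric completion. The later sampling-based method of \citet{ist} is also analyzed through minimum spanning trees.

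In this article we derive the guarantee from one inequality. Until two terminals are joined, or a cheap enough path between their components is on record, the algorithm's acceptance threshold is at most their distance. A count along the optimal path then bounds the tree. We need neither minimum spanning trees nor the optimality of the labels in a merged search, and a single computation handles all three stopping rules. No outside result is used. The ingredients are classical. Looking at the first open node of an optimal path is due to \citet{hnr}, and doing so from both ends is standard in bi-directional search \citep{mm,nbs}. The count is the rank comparison familiar from the greedy algorithm for matroids \citep{gale,edmonds}.

The framework has two variants, and Theorems~\ref{thm:unmerged} and~\ref{thm:merged} below correspond to the two theorems of \citet{crr}. For S$^*$-unmerged, and for the heuristic-free version S$^*$-BS of S$^*$-merged, we prove the published statements. For the other two versions, S$^*$-HS and S$^*$-MM, \emph{the published bound on the tree is false}, as the Appendix shows. We prove it for them, for all consistent heuristics, after adding two rules. The same proof covers every run of the unamended algorithms on which two facts asserted in the original argument do hold. Our counterexamples concern the pseudocode, not any implementation, and they refute the bound on the tree, not the factor of two for the final path.

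\section{Background and Preliminaries}

We assume that $G$ is finite and connected. Let $c(u,v)\ge0$ be the cost of an edge and $\delta(u,v)$ the least cost of a path from $u$ to $v$. Ties are broken arbitrarily, and $\min\emptyset=\infty$. Each terminal $t$ has a consistent heuristic $\bar h_t$, meaning that $0\le\bar h_t(u)\le\delta(u,t)$ and that $\bar h_t(u)\le c(u,v)+\bar h_t(v)$ on every edge. Put $h(u,D)=\min_{t\in D}\bar h_t(u)$. This function is consistent in $u$, is at most $\delta(u,t)$ for $t\in D$, and can only grow when $D$ shrinks.

Both variants run a collection of searches, each named by its set $A\subseteq T$ of roots. The \emph{label} $g_A(v)$ is the cost of a stored path from $A$ to $v$, or $\infty$ if there is none. Nodes with finite labels are either closed (in $C_A$) or open (in $O_A$), and roots are closed with label $0$. The search also has a destination set $D_A\subseteq T\setminus A$. Put
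\[
f_A(v)=g_A(v)+h(v,D_A),\qquad \fmin_A=\min_{v\in O_A}f_A(v).
\]
At the start there is one search per terminal $t$. Only $t$ is closed in it, each neighbor $v$ is open with label $c(t,v)$, and its destinations are $T\setminus\{t\}$.

The algorithm keeps a growing set $Q$ of paths between terminals and accepts some of them. Viewing each accepted path as an edge between its ends partitions $T$ into \emph{components}. The following steps are repeated until one component remains.
\begin{enumerate}
\item \emph{Expand.} Choose a search $A$ and a node $u\in O_A$ with the least $f_A(u)$, and close $u$. Each neighbor $v\notin C_A$ with $g_A(u)+c(u,v)<g_A(v)$ receives this lower label and becomes or stays open.
\item \emph{Confirm.} Add paths to $Q$, by a rule that depends on the variant.
\item \emph{Accept.} Compute a threshold $f^*\ge\min_A\fmin_A$. Scan $Q$ from cheapest to costliest, accepting each path of cost at most $f^*$ whose ends currently lie in different components.
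\end{enumerate}
If no open node has a finite $f$-value, steps 1 and 2 are skipped. The output is the union of the accepted paths, pruned to a spanning tree if it contains cycles.

Call two terminals $a,b$ \emph{pending} if they lie in different components and $Q$ has no path of cost at most $\delta(a,b)$ joining those two components. Since $Q$ and the components only grow, a pair that stops being pending never becomes pending again. The guarantee rests on the following property.
\begin{itemize}
\item[\bf(P)] Whenever $f^*$ is computed, $f^*\le\delta(a,b)$ for every pending pair $a,b$.
\end{itemize}

\begin{lemma}\label{lem:count}
A run that satisfies {\rm(P)} and makes finitely many expansions returns a Steiner tree of cost at most $\OPT$. This tree yields a feasible path of cost at most $2\,\OPT$.
\end{lemma}

\begin{proof}
In an iteration without an expansion, $f^*=\infty$. By (P) no pair is then pending, so the scan joins all components. Hence the run ends.

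Suppose that $p$ is about to be accepted and that $a,b$ lie in different components. We claim that $p$ costs at most $\delta(a,b)$. If the pair is pending, this follows from (P). Otherwise $Q$ has a path of cost at most $\delta(a,b)$ joining their components. That path is not cheaper than $p$, or the scan would already have accepted it.

List the terminals as $t_1,\dots,t_n$ in the order in which an optimal path first visits them. Sort the numbers $\delta(t_i,t_{i+1})$ as $\ell_1\ge\dots\ge\ell_{n-1}$; their sum is at most $\OPT$. When there are $k+1$ components, the list passes from one component to another at least $k$ times. By the claim, the next accepted path costs at most $\ell_k$. Summing over $k$ bounds the tree.

Finally, follow the tree from $s$ to $d$, making a depth-first round trip into every side branch. This visits all terminals and uses each edge at most twice.
\end{proof}

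To verify (P), we use a local property of a search $A$.
\begin{itemize}
\item[\bf(R)] $g_A(v)\le g_A(u)+c(u,v)$ for every $u\in C_A$ and every neighbor $v$ of $u$.
\end{itemize}
It holds at the start. Given a simple least-cost path $P$ from a root $a\in A$ to a node $b$, let $P_A$ be the part of $P$ from $a$ up to and including the first node outside $C_A$. If there is no such node, let $P_A=P$.

\begin{lemma}\label{lem:front}
Under {\rm(R)}, $g_A(v)\le\delta(a,v)$ for all $v$ on $P_A$. If $P_A$ ends at a node $x\notin C_A$, then $x$ is open, and $f_A(x)\le\delta(a,b)$ provided that $b\in D_A$.
\end{lemma}

\begin{proof}
Add up (R) along $P_A$, starting from $g_A(a)=0$. In particular $g_A(x)$ is finite, so $x$ is open. If $b\in D_A$, then $f_A(x)\le\delta(a,x)+\delta(x,b)=\delta(a,b)$.
\end{proof}

\section{S$^*$-unmerged}

In this variant each terminal $t$ keeps its own search, and $f^*=\min_t\fmin_t$. When $t$ expands a node $u\in D_t$, step 2 adds the stored path from $t$ to $u$ to $Q$. It may then delete $u$ from $D_t$ and $t$ from $D_u$; this option is called \emph{re-prioritization}. When step 3 forms a component $K$, it sets $D_t=T\setminus K$ for all $t\in K$.

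\subsection{Correctness of S$^*$-unmerged}

The usual induction for A$^*$ shows that closed labels are exact and that (R) holds. Suppose that $t$ is about to expand $u$, and let $x$ be the first non-closed node of a least-cost path from $t$ to $u$. By Lemma~\ref{lem:front} and consistency,
\[
f_t(u)\le f_t(x)\le\delta(t,x)+h(x,D_t)\le\delta(t,u)+h(u,D_t),
\]
so $g_t(u)=\delta(t,u)$. After the expansion, (R) holds at $u$: step 1 enforces it for non-closed neighbors, and closed neighbors have exact labels. Thus every path in $Q$ is a least-cost path between its ends.

Now let $a,b$ be pending when $f^*$ is computed. They are in different components and no path from one to the other is in $Q$, so $b$ has never left $D_a$. Therefore $a$ has not expanded $b$, as that would have put such a path in $Q$. Lemma~\ref{lem:front} gives an open node $x$ with $f^*\le f_a(x)\le\delta(a,b)$, which is (P). There are at most $|T||V|$ expansions, so Lemma~\ref{lem:count} applies.

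\begin{theorem}\label{thm:unmerged}
For any consistent heuristics, with or without re-prioritization, S$^*$-unmerged returns a Steiner tree of cost at most $\OPT$, and hence gives a 2-approximation for MGPF.
\end{theorem}

\section{S$^*$-merged}

In this variant there is one search per component. When step 3 joins $A_1$ and $A_2$, their searches are replaced by a search $A=A_1\cup A_2$ with
\[
g_A=\min\{g_{A_1},g_{A_2}\},\qquad D_A=(D_{A_1}\cup D_{A_2})\setminus A.
\]
A node is closed in $A$ exactly when it is closed in a part that attains this minimum.\footnote{This restates Algorithm 5 of \citet{crr}. Step 1, which skips closed neighbors, is lines 17--24 of their Algorithm 3.}

Let $\gmin_A$ and $\prmin_A$ be the minima of $g_A$ and of $\max\{f_A,2g_A\}$ over $O_A$. Let $\rmin_A$ be the least label of a closed node with an open neighbor, and let $c_{\min}$ be the least edge cost. The threshold in step 3 is
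\[
f^*=\max\Bigl\{\min_A\fmin_A,\ \min_{A\ne B}(\rmin_A+\rmin_B)\Bigr\}.
\]
Put $\mu(A,B)=\min_v\,(g_A(v)+g_B(v))$. When this is finite, the two stored paths to a minimizing node form the \emph{best known path} between $A$ and $B$.

Suppose that $A$ has just expanded $u$, and let $\varphi$ be the value $f_A(u)$ at which $u$ was chosen. For each $B\neq A$, step 2 tests whether $\mu(A,B)$ is finite and at most $\theta$. If so, it adds the best known path to $Q$, and it may re-prioritize by deleting $B$ from $D_A$ and $A$ from $D_B$. The three versions use the following values of $\theta$.
\begin{itemize}
\item \textbf{S$^*$-HS:} $\theta_{\rm HS}=\max\{\varphi,\fmin_B\}$.
\item \textbf{S$^*$-BS:} $\theta_{\rm BS}=\gmin_A+\gmin_B$. This version uses no heuristic, so $h\equiv0$ and $f_A=g_A$.
\item \textbf{S$^*$-MM:} $\theta_{\rm MM}=\max\{\theta_{\rm HS},\ \theta_{\rm BS}+c_{\min},\ \min\{\prmin_A,\prmin_B\}\}$.
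\end{itemize}
This completes the published algorithm. We add two rules.
\begin{itemize}
\item \textbf{Reopen.} Step 1 treats closed neighbors like all others: a closed node whose label can be lowered receives the lower label and becomes open.
\item \textbf{Meet.} If $u\in C_B$, step 2 adds the best known path between $A$ and $B$ to $Q$ even when the test fails. No destination is deleted in that case.
\end{itemize}
Both are familiar devices. The first is part of the original A$^*$, and \citet{mgs} reopen states when merging searches. The second is the meeting check of bi-directional search \citep{nicholson,pohl}.

\subsection{Correctness of S$^*$-merged}

With Reopen, every expansion preserves (R). With Meet, the following holds after every step 2.
\begin{itemize}
\item[\bf(M)] If $v$ is closed in two searches $A$ and $B$, then $Q$ has a path joining them of cost at most $g_A(v)+g_B(v)$.
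\end{itemize}
Both properties survive a merge, because no label rises and each closed node takes its label from a part in which it was closed.

By consistency, the labels set while expanding $u$ have $f$-values at least $\varphi$. Deleting destinations lowers no $f$-value, so $\varphi\le\fmin_A$ throughout step 2. In particular, successive expansions by $A$ have non-decreasing $f$-values. While $D_A$ is fixed, $A$ therefore expands no node twice, since a second expansion would need a lower label. Each $D_A$ takes at most $|T|$ values, and fewer than $2|T|$ searches ever exist. So there are at most $2|T|^2|V|$ expansions.

It remains to prove (P). Take a pending pair $a\in A$, $b\in B$ and a simple least-cost path $P$ between them, of cost $L=\delta(a,b)$. Define $P_A$ from the end $a$ and $P_B$ from the end $b$. By Lemma~\ref{lem:front},
\begin{equation}\label{eq:two}
g_A(v)\le\delta(a,v)\ \text{ on }P_A,\qquad g_B(v)\le\delta(v,b)\ \text{ on }P_B.
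\end{equation}

\paragraph{Destinations.} We claim that $b\in D_A$ and $a\in D_B$ as long as the pair is pending. This is true at the start and is preserved by merges. Only a successful test between $A$ and $B$ could break it. So it suffices to show that such a test has $\mu(A,B)\le L$, for then the pair stops being pending. By symmetry, let $A$ be the search that has just expanded.

If $P_A$ and $P_B$ share a node, then $\mu(A,B)\le L$ by \eqref{eq:two}. Otherwise they end at nodes $x\in O_A$ and $y\in O_B$ with at least one edge of $P$ between them. Lemma~\ref{lem:front} gives
\[
f_A(x)\le L,\qquad f_B(y)\le L,\qquad g_A(x)+c_{\min}+g_B(y)\le L.
\]
The last inequality also gives $\min\{2g_A(x),2g_B(y)\}\le L$. As $\varphi\le\fmin_A$, every term of $\theta_{\rm MM}$ is at most $L$. This is the largest of the three values of $\theta$, so a successful test again has $\mu(A,B)\le L$.

\paragraph{Threshold.} Consider a moment when $f^*$ is computed. The $A$-closed part of $P_A$ and the $B$-closed part of $P_B$ are disjoint, since at a common node (M) and \eqref{eq:two} would give a path in $Q$ joining $A$ and $B$ of cost at most $L$. Hence neither part is all of $P$, and each ends at a closed node with an open neighbor. By \eqref{eq:two}, $\rmin_A+\rmin_B\le L$. Since $b\in D_A$, Lemma~\ref{lem:front} also gives $\fmin_A\le L$. Thus $f^*\le L$, which is (P), and Lemma~\ref{lem:count} applies.

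\paragraph{The rules do not change S$^*$-BS.} Suppose that $f_A=g_A$, and let $\rho$ be the label of the last expanded node, initially $0$. In all searches, closed labels are at most $\rho$ and open labels are at least $\rho$. Indeed, an expansion picks the least open label and creates no smaller one, and a merge gives each node the label and status it had in one of the parts. So Reopen never acts. If $u\in C_B$, then $\mu(A,B)\le2\rho\le\theta_{\rm BS}$, so Meet adds only a path that the test adds anyway.

We have proved the following.

\begin{theorem}\label{thm:merged}
Let S$^*$-merged use any of the three tests, any consistent heuristics, and the rules Reopen and Meet. With or without re-prioritization, it returns a Steiner tree of cost at most $\OPT$, and hence gives a 2-approximation for MGPF. The same holds for the heuristic-free S$^*$-BS without the two rules.
\end{theorem}

\paragraph{Remark.} The original argument asserts that closed labels are least costs from the component, and that the balls of radii $\rmin_A$ and $\rmin_B$ are disjoint, which gives $\rmin_A+\rmin_B\le\delta(a,b)$ for $a\in A$, $b\in B$. On any run of the published S$^*$-HS or S$^*$-MM where these two facts hold, our proof needs neither rule. The first fact makes Reopen idle. The second replaces (M), except in showing that $P$ is not wholly closed in $A$. For that we need (M) only at $v=b$. There it holds automatically, since expanding a terminal of another component gives $\mu\le\varphi$, and the test succeeds.

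\section{Conclusions}

The guarantee of S$^*$ follows from property (P) and a count along the optimal path. This proves the published claims for S$^*$-unmerged and the heuristic-free S$^*$-BS, and corrected claims for S$^*$-HS and S$^*$-MM. The Appendix shows that Reopen cannot be dropped for either of the last two, and that Meet cannot be dropped for S$^*$-HS. We have not determined whether S$^*$-MM needs Meet.

\section{Appendix}

The two examples below justify the added rules and play no part in the proofs. Re-prioritization is off in both, and neither depends on how ties are broken.

\paragraph{Without Reopen, S$^*$-HS and S$^*$-MM fail.}
The graph has a left half $\{s,a,x,u\}$ and a mirror-image right half $\{d,b,y,v\}$. The goals are $a$ and $b$, and the edge costs are
\begin{gather*}
c(s,a)=c(d,b)=4,\qquad c(s,u)=c(d,v)=3,\qquad c(u,v)=5,\\
c(a,x)=c(x,u)=c(b,y)=c(y,v)=1.
\end{gather*}
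The path $s,a,x,u,v,y,b,d$ shows that $\OPT\le17$. Let $\bar h_s$ and $\bar h_d$ be the exact distances. Let $\bar h_a$ be $0$ on the left and $5$ on the right, and let $\bar h_b$ be its mirror image. All four heuristics are consistent.

Initially $f_s(u)=3$, $f_s(a)=f_a(s)=4$ and $f_a(x)=5$, and symmetrically on the right. So in the first two iterations $s$ expands $u$ and $d$ expands $v$. Since $\fmin_a=\fmin_b=4$, either test puts the edges $(s,a)$ and $(d,b)$ in $Q$. All $\rmin$ values are $0$, so $f^*$ is $3$ in the first iteration and $4$ in the second, when both edges are accepted.

In the merged search $\{s,a\}$, the node $u$ is closed with label $3$, although $\delta(a,u)=2$. Without Reopen this is never corrected, so every stored path from $\{s,a\}$ into the right half begins $s,u,v$. Likewise every stored path from $\{d,b\}$ into the left half begins $d,v,u$. As $\mu\le11$ for these two searches, the last accepted path is one of
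\[
s,u,v,d\quad(\text{cost }11),\qquad s,u,v,y,b\quad(\text{cost }10),\qquad a,x,u,v,d\quad(\text{cost }10).
\]
The tree therefore costs at least $18>\OPT$. This happens with or without Meet.

\paragraph{Without Meet, S$^*$-HS fails.}
Take the cycle $s,p,a,m_1,m_2,m_3,m_4,d,q,s$ with successive edge costs $6,6,2,1,4,1,2,6,6$. Let $a$ be the only goal, and let all heuristics be zero. Then $\delta(s,a)=\delta(s,d)=12$, $\delta(a,d)=10$ and $\OPT\le22$.

The first ten expansions have labels $2,2,3,3,6,6,6,6,7,7$, and Reopen never acts. During these iterations the test between $a$ and $d$ has $\theta_{\rm HS}\le8$, so it fails. In the first nine, $\min_A\fmin_A\le7$, $\rmin_s\le6$, and one of $\rmin_a,\rmin_d$ is at most $3$. Hence $f^*\le9$ and nothing is accepted.

In iterations nine and ten, $a$ and $d$ each expand a node while $\fmin_s=12$. So the paths $s,p,a$ and $s,q,d$ are both in $Q$ after the tenth. All three $\rmin$ values now equal $6$, so $f^*=12$ and both paths are accepted. The tree costs $24>\OPT$.

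\end{document}
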